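\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\lea}{<^{+}}
\newcommand{\lem}{<^{\ast}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}
\newtheorem*{gacs}{Theorem}

\begin{document}

\title{A Short Proof of the Algorithmic No-Cloning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Epstein's algorithmic no-cloning theorem. Its first part says that most pure states have almost no algorithmic self information. Its second part concerns a unitary transform with rational entries, applied to an input state and a blank register. Relativized to the transform, the two outputs share at most the self information of the input, up to an additive constant. The original proof of the second part chains three conservation laws. We replace them by one identity, obtained by running two copies of the transform side by side and testing the two outer registers. We prove the first part by averaging over random phases.
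\end{abstract}

\section{Introduction}

No unitary transform copies every quantum state \citep{WoottersZu82,Dieks82}, although the vectors of any one orthonormal basis can be copied perfectly. \citet{Epstein19} asked how much algorithmic information can be copied from an individual state. He defined a mutual information $\I$ between quantum states and proved the following two statements, which together form the algorithmic no-cloning theorem.
\begin{enumerate}
\item For the uniform distribution $\Lambda$ on pure states of $n$ qubits, $\int 2^{\I(\ket{\psi}:\ket{\psi})}d\Lambda=O(1)$.
\item Suppose $C\ket{\psi}\ket{0^n}=\ket{\phi}\ket{\varphi}$, where $C$ is a unitary transform that is elementary, i.e.\ has complex rational entries. Then, relativized to $C$, $\I(\ket{\phi}:\ket{\varphi})\le\I(\ket{\psi}:\ket{\psi})+O(1)$.
\end{enumerate}
These are Theorems 7(4) and 12 of that paper. We prove them as Theorems \ref{thm:self} and \ref{thm:nocloning} below, for the same information function and with constants independent of $n$, $C$ and the states.

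The original proof of the second statement follows the state through three stages: a blank register is attached, $C$ is applied, and a register is traced out. Each stage has its own conservation theorem. These theorems need the information between states of $2n$ qubits, a comparison of the universal semi-density matrices on $n$ and $2n$ qubits, and a calculus of block matrices to remove the blank register.

Our proof has no intermediate stages. Self information is measured by tests on two copies of the input. If $C$ is run on both copies, the result is
\[
\ket{\phi}\,\ket{\varphi}\,\ket{\phi}\,\ket{\varphi},
\]
and the two outer registers hold exactly the pair that we want to examine. So a test on the two outputs is already a test on two copies of the input. We express this as one trace identity and evaluate it twice. At the universal semi-density matrix it shows that the new test is admissible, up to a constant factor. At the input state it gives the theorem. Information and the universal matrix are needed only for states of $n$ qubits.

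The original proof of the first statement quotes the exact second moment of $\Lambda$, which is a multiple of the projection onto the symmetric subspace. An upper bound suffices, and we read one off a matrix with at most two nonzero entries in each row.

\section{Related Work}

The textbook \citep{LiVi08} covers the classical background. The universal semi-density matrix and quantum randomness tests come from \citep{Gacs01}. That paper and \citep{BerthiaumeVaLa01} study cloning in a different way, through the complexity of several copies of a state.

The principle that conservation is proved by pulling tests back along a transformation is due to \citet[Theorem 1 and Corollary 1]{Levin84}. \citet{Epstein19} adapts it to each of the three stages above, and our rewriting of programs is of the same kind as in his Proposition 1. Our contribution is the observation that a single pullback does all the work.

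Conservation and no-cloning for elementary quantum operations are stated in \citep[Theorems 2 and 6]{Epstein24b}, which refers to the manuscript \citep{Epstein24a} for proofs. We did not have that manuscript at hand for comparison. As we recall it, it factors an operation into the same three stages.

The last step of our proof of Theorem \ref{thm:self}, which bounds the information of the maximally mixed state, is taken from \citep[Proposition 1]{Epstein21}, where it is applied to a variant of $\I$. Moments of states with random phases are a standard tool in the theory of state designs; see \citep{NakataKoMu14}.

\section{Conventions and Kolmogorov Complexity Tools}

We write $f\lea g$ for $f\le g+O(1)$ and $f\lem g$ for $f\le O(1)g$. Logarithms are binary. Fix a universal prefix machine $U$, and let $\m(x/n)$ be the probability that $U$, given $n$, outputs $x$ on a random program. To relativize to a finite object is to place its code on an auxiliary tape of $U$. All algorithms may read this tape, and no constant depends on its contents.

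The function $\m$ satisfies $\sum_x\m(x/n)\le1$, and it dominates every lower computable conditional semimeasure up to a constant factor \citep{LiVi08}. In particular, if a fixed algorithm computes a string $q'$ from $q$ and $n$, then
\begin{equation}\label{eq:m}
\m(q/n)\lem\m(q'/n).
\end{equation}

\section{Quantum States}

A \emph{register} is a copy of the space $\Q_n$ of $n$ qubits. We identify a unit vector $\ket{\psi}$ with the matrix $\psi=\ket{\psi}\bra{\psi}$. The order $X\le Y$ means that $Y-X$ is positive semidefinite. It is preserved by partial traces, by maps $X\mapsto WXW^*$, and, for $T\ge0$, by tensoring with $T$ and by $X\mapsto\Tr TX$. A \emph{semi-density matrix} is a matrix $\sigma\ge0$ with $\Tr\sigma\le1$.

A vector or matrix is \emph{elementary} if its entries lie in $\mathbb{Q}+i\mathbb{Q}$. A program $q$ \emph{lower computes} a matrix $T$ if $U$, reading no further than the end of $q$, prints elementary matrices $0\le X_1\le X_2\le\cdots$ with limit $T$.\footnote{The $X_i$ are called semi-density matrices in \citep{Epstein19}, but the tests used there, for instance in Theorem 9, have unbounded trace. We use the intended definition, as it is worded in \citep[Section 4]{Epstein24b}.} The universal semi-density matrix of a register is
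\[
\bmu=\sum_{\text{elementary unit }\ket{\phi}\in\Q_n}\m(\ket{\phi}/n)\,\ket{\phi}\bra{\phi}.
\]
It is lower computable from $n$. Its universality is the only result of quantum algorithmic information theory that we use.\footnote{G\'acs allows algebraic entries. For completeness, here is his argument adapted to rational entries. Rational points are dense in the unit sphere. So each nonzero increment $\delta$ in an approximation of $\sigma$ starting from $0$ lies below a finite sum $\sum_jr_j\ket{\phi_j}\bra{\phi_j}$, with elementary unit vectors, rational $r_j>0$ and $\sum_jr_j\le2\Tr\delta$: approximate the spectral decomposition of $\delta+\epsilon I$ for small $\epsilon>0$. Such a sum can be found by search. Half the total weight given to each vector is a lower computable semimeasure, and is therefore dominated by $\m(\cdot/n)$.}

\begin{gacs}[{\citealp[Theorem 2]{Gacs01}}]
If a fixed algorithm, given $n$, lower computes a semi-density matrix $\sigma$ on $\Q_n$, then $\sigma\le c\bmu$, where $c$ depends only on the algorithm.
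\end{gacs}

\section{Information}

A \emph{test} is a lower computable matrix $T$ on two registers that has the product form $A\otimes B$ and satisfies $\Tr T(\bmu\otimes\bmu)\le1$. Let $\Prog$ be the set of programs that lower compute tests, and let $T_q$ be the test of $q\in\Prog$.

\begin{dff}[\citealp{Epstein19}]
For semi-density matrices $\sigma$ and $\rho$ on $\Q_n$,
\[
\I(\sigma:\rho)=\log\Tr\fC(\sigma\otimes\rho),\qquad\text{where}\quad\fC=\sum_{q\in\Prog}\m(q/n)\,T_q.
\]
\end{dff}

Collecting the programs that lower compute the same test gives Epstein's expression for $\fC$, which he denotes $\fC_{\bmu\otimes\bmu}$. The weights sum to at most 1, so
\begin{equation}\label{eq:norm}
\Tr\fC(\bmu\otimes\bmu)\le1.
\end{equation}
Since $\bmu$ is positive definite, the same bound shows that the series for $\fC$ converges.

\subsection{Self Information}

\begin{thm}\label{thm:self}
For the uniform distribution $\Lambda$ on the unit sphere of $\Q_n$, $\int2^{\I(\psi:\psi)}d\Lambda=O(1)$.
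\end{thm}

\begin{proof}
Let $\ket{\theta}=2^{-n/2}\sum_{x\in\{0,1\}^n}z_x\ket{x}$, with the $z_x$ independent and uniform on the unit circle. The mean of $z_xz_y\overline{z_uz_v}$ is 1 if $(u,v)$ is $(x,y)$ or $(y,x)$, and 0 otherwise. So each row of the Hermitian matrix $\mathbb{E}[\theta\otimes\theta]$ has at most two nonzero entries, each equal to $4^{-n}$. No eigenvalue exceeds the largest row sum, so $\mathbb{E}[\theta\otimes\theta]\le2\cdot4^{-n}I$.

This bound is unchanged when $\ket{\theta}$ is rotated by a unitary, and an independent uniformly random rotation gives $\ket{\theta}$ the distribution $\Lambda$. Also $2^{-n}I\lem\bmu$ by G\'acs's theorem. Hence
\[
\int\psi\otimes\psi\,d\Lambda\ \le\ 2\cdot4^{-n}I\ \lem\ \bmu\otimes\bmu.
\]
Take the trace against $\fC$ and apply \eqref{eq:norm}.
\end{proof}

\section{Algorithmic No-Cloning Theorem}

Let $C$ be a unitary transform of two registers, and let $V$ be the isometry $\ket{\psi}\mapsto C\ket{\psi}\ket{0^n}$. On input $\sigma$, the left and right output registers are in the states
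\[
\sigma_L=\Tr_2V\sigma V^*,\qquad\sigma_R=\Tr_1V\sigma V^*,
\]
where $\Tr_j$ traces out register $j$.

\begin{thm}\label{thm:nocloning}
Let $C$ be elementary. Relativized to $C$, every semi-density matrix $\sigma$ on $\Q_n$ satisfies
\[
\I(\sigma_L:\sigma_R)\lea\I(\sigma:\sigma).
\]
In particular, if $C\ket{\psi}\ket{0^n}=\ket{\phi}\ket{\varphi}$, then $\I(\ket{\phi}:\ket{\varphi})\lea\I(\ket{\psi}:\ket{\psi})$.
\end{thm}

\begin{proof}
The isometry $V\otimes V$ maps two registers into four. For a matrix $T$ on two registers, let $T^{(1,4)}$ act as $T$ on registers 1 and 4 and as the identity on registers 2 and 3. Put
\[
\widehat{T}=(V\otimes V)^*\,T^{(1,4)}\,(V\otimes V).
\]
The map $T\mapsto\widehat{T}$ is linear, preserves order, and computably sends elementary matrices to elementary matrices. If $T=A\otimes B$, then $\widehat{T}=\bigl(V^*(A\otimes I)V\bigr)\otimes\bigl(V^*(I\otimes B)V\bigr)$ is again a product, and for every semi-density matrix $\rho$,
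\begin{equation}\label{eq:key}
\Tr\widehat{T}(\rho\otimes\rho)=(\Tr A\rho_L)(\Tr B\rho_R)=\Tr T(\rho_L\otimes\rho_R).
\end{equation}

First take $\rho=\bmu$. The semi-density matrices $\bmu_L$ and $\bmu_R$ are lower computed by applying $X\mapsto X_L$ and $X\mapsto X_R$ to the approximations of $\bmu$. By G\'acs's theorem both are at most $c\bmu$, for an integer constant $c$. So \eqref{eq:key} gives $\Tr\widehat{T}(\bmu\otimes\bmu)\le c^2$ for every test $T$.

Let $q'$ be the program that simulates $q$ and prints $c^{-2}\widehat{X}$ in place of each output $X$. By what we have just shown, $q\in\Prog$ implies $q'\in\Prog$, with $T_{q'}=c^{-2}\widehat{T_q}$. We take $q'$ to be a fixed prefix followed by a self-delimiting code of $(n,q)$. Then $q\mapsto q'$ is injective and satisfies \eqref{eq:m}.

Now take $\rho=\sigma$ in \eqref{eq:key}, and sum over programs:
\[
2^{\I(\sigma_L:\sigma_R)}
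=c^2\sum_{q\in\Prog}\m(q/n)\Tr T_{q'}(\sigma\otimes\sigma)
\lem\sum_{q\in\Prog}\m(q'/n)\Tr T_{q'}(\sigma\otimes\sigma)
\le2^{\I(\sigma:\sigma)}.
\]
The particular case is $\sigma=\psi$, for which $\sigma_L=\phi$ and $\sigma_R=\varphi$.
\end{proof}

\begin{cor}
Relativized to an elementary unitary transform $C$, the pure states $\psi$ with $\I(\psi_L:\psi_R)\ge k$ have $\Lambda$-measure $O(2^{-k})$.
\end{cor}

\begin{proof}
Theorems \ref{thm:self} and \ref{thm:nocloning}, both relativized to $C$, give $\int2^{\I(\psi_L:\psi_R)}d\Lambda=O(1)$. Apply Markov's inequality.
\end{proof}

\section{Discussion}

The proof of Theorem \ref{thm:nocloning} also allows a cloning device with a workspace. Let $V$ be any elementary isometry from $\Q_n$ to $\Q_n\otimes\Q_m\otimes\Q_n$, let $\sigma_L$ and $\sigma_R$ be the reduced states of its first and last factors, and relativize to $V$. If the test is again placed on the two outermost output registers of $V\otimes V$, the rest of the proof is unchanged. This covers every trace preserving quantum operation from one register to two that is given by finitely many elementary Kraus operators; compare \citep[Theorem 6]{Epstein24b}.

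\citet{Epstein19} restricted tests to the product form in order to obtain the conservation laws leading to the no-cloning theorem. The theorem itself does not need this restriction. The two outer expressions in \eqref{eq:key} are linear in $T$, so they agree for all $T$. Hence both of our proofs remain valid if every lower computable $T$ with $\Tr T(\bmu\otimes\bmu)\le1$ is admitted as a test. We do not know whether the resulting information function agrees with $\I$ up to an additive constant.

\begin{thebibliography}{11}

\bibitem[Berthiaume et~al.(2001)Berthiaume, van Dam, and Laplante]{BerthiaumeVaLa01}
A.~Berthiaume, W.~van Dam, and S.~Laplante.
\newblock Quantum Kolmogorov Complexity.
\newblock \emph{Journal of Computer and System Sciences}, 63(2), 2001.

\bibitem[Dieks(1982)]{Dieks82}
D.~Dieks.
\newblock Communication by EPR Devices.
\newblock \emph{Physics Letters A}, 92(6), 1982.

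\bibitem[Epstein(2019)]{Epstein19}
S.~Epstein.
\newblock Algorithmic No-Cloning Theorem.
\newblock \emph{IEEE Transactions on Information Theory}, 65(9), 2019.
\newblock Results are numbered as in arXiv:1808.04213.

\bibitem[Epstein(2021)]{Epstein21}
S.~Epstein.
\newblock On the Algorithmic Content of Quantum Measurements.
\newblock arXiv:2102.03905, 2021.

\bibitem[Epstein(2024a)]{Epstein24a}
S.~Epstein.
\newblock \emph{Algorithmic Physics}.
\newblock Manuscript, 2024. \url{http://www.jptheorygroup.com/doc/APhysics.pdf}.

\bibitem[Epstein(2024b)]{Epstein24b}
S.~Epstein.
\newblock Semi-Classical Subspaces, The No Synchronization Law, and More.
\newblock arXiv:2407.18201, 2024.

\bibitem[G{\'a}cs(2001)]{Gacs01}
P.~G{\'a}cs.
\newblock Quantum Algorithmic Entropy.
\newblock \emph{Journal of Physics A: Mathematical and General}, 34(35), 2001.

\bibitem[Levin(1984)]{Levin84}
L.~Levin.
\newblock Randomness Conservation Inequalities; Information and Independence in Mathematical Theories.
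\newblock \emph{Information and Control}, 61(1), 1984.

\bibitem[Li and Vit{\'a}nyi(2008)]{LiVi08}
M.~Li and P.~Vit{\'a}nyi.
\newblock \emph{An Introduction to Kolmogorov Complexity and Its Applications}.
\newblock Springer, third edition, 2008.

\bibitem[Nakata et~al.(2014)Nakata, Koashi, and Murao]{NakataKoMu14}
Y.~Nakata, M.~Koashi, and M.~Murao.
\newblock Generating a State $t$-Design by Diagonal Quantum Circuits.
\newblock \emph{New Journal of Physics}, 16, 2014. arXiv:1311.1128.

\bibitem[Wootters and Zurek(1982)]{WoottersZu82}
W.~Wootters and W.~Zurek.
\newblock A Single Quantum Cannot Be Cloned.
\newblock \emph{Nature}, 299, 1982.

\end{thebibliography}

\end{document}
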